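# A transition without a glass phase in noisy phase retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elser and Eisebitt compared the photon counts diffracted by a uniformly random periodic ±1 sequence of length $N$ to a spin glass. We study the relaxation time of this system, defined as the inverse spectral gap of the reversible dynamics in which photons are removed at unit rate and added one at a time. With $\mu$ photons per pixel it is at most $(1+e^{4\mu})/2$ whatever the length, so there is no glass phase. There is nevertheless a sharp transition. As $N\to\infty$, the relaxation time converges to $1+2\mu$ below a threshold and fails to do so above it. We prove that the threshold is positive and at most the Elser–Eisebitt value $\mu_c\approx9.543$, but do not determine it. For large fixed $\mu$ and $N\to\infty$, the relaxation time is $e^\mu$ up to powers of $\mu$.

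## 1. Introduction

A glass transition has two familiar signs: some quantity is singular at a critical point, and beyond that point the time needed to reach equilibrium diverges with the size of the system. Elser and Eisebitt [1] looked for these signs in diffraction from binary contrast. They treated the distribution of photon counts as a Boltzmann distribution, with one basin for each diffraction pattern and no quenched disorder. In simulations with 23 pixels the dynamics slowed sharply near $\mu_c\approx9.543$ photons per pixel, the dose at which Gaussian contrast yields one bit per pixel. Because single pixels can always be misread, they concluded that the transition is only approximate, and expected a time scale exponential in $\mu$.

What is the slowest relaxation time of a large system? The rate of single flips does not settle this. Atypical contrasts might act as traps, and unrelated contrasts with similar intensities might provide short cuts.

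Earlier work leaves the question open. Related glasses without disorder were studied by replica methods and simulation [2, 3]. The dimension-free inequalities for mixtures in [4] need bounded $\chi^2$ divergence between all components, which fails here. Our first bound is close in spirit to the tensorization of quantum maximal correlation [5]. Sharp thresholds for phase retrieval are known for random sensing matrices [6], and universality for nearly deterministic matrices is known for message-passing algorithms [7]. For the Fourier transform itself, noisy binary uniqueness is conjectured in [8], the limits under Poisson noise are posed as a problem in [9], and the stability results of [10] concern sparse signals.

## 2. Single-photon dynamics

Let $N\ge3$, let $x$ be uniform on $\{\pm1\}^N$, and take indices modulo $N$. Put
$$F_{nj}=\omega^{nj}/\sqrt N,\quad \omega=e^{2\pi i/N},\quad z=Fx,\quad r_n=|z_n|,\quad \psi_n=r_n^2,\quad w_n=\mu\psi_n .$$
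The phase is $u_n=z_n/r_n$, with $u_n=1$ if $r_n=0$. Given $x$, the counts $k_n$ are independent Poisson variables with means $w_n$. Their unconditional law is $p(k)$.

Each photon is removed at rate one, and a photon is added at frequency $n$ at rate $(k_n+1)p(k+e_n)/p(k)=\mathbb E[w_n|k]$. This process is reversible for $p$. With $D_nf(k)=f(k+e_n)-f(k)$, its Dirichlet form and relaxation time are
$$\mathcal E_\mu(f)=\sum_n\mathbb E\,w_n|D_nf|^2,\qquad \tau_N(\mu)=\sup_f\frac{\operatorname{Var}f}{\mathcal E_\mu(f)} .$$
By truncation, bounded $f$ suffice in the supremum.

**Theorem.**

(a) *For every $N\ge3$, the ratio $(\tau_N(\mu)-1)/\mu$ is nondecreasing in $\mu>0$, and*
$$1+2\mu(1-2/N)\le\tau_N(\mu)\le\tfrac12(1+e^{4\mu}).$$

(b) *There is $\mu_d\in(0,\mu_c]$ such that $\tau_N(\mu)\to1+2\mu$ for $\mu<\mu_d$, while $\limsup_N\tau_N(\mu)>1+2\mu$ for $\mu>\mu_d$. For $\mu>\mu_c$ the lower limit also exceeds $1+2\mu$.*

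(c) *There are absolute constants $c,C>0$ such that, for every sufficiently large fixed $\mu$,*
$$c\,e^\mu/\mu\le\liminf_N\tau_N(\mu)\le\limsup_N\tau_N(\mu)\le C\sqrt\mu\,e^\mu .$$

For Gaussian contrast, the Friedel sums $k_n+k_{-n}$ are linear birth and death chains with relaxation time $1+2\mu$. Below $\mu_d$, therefore, the binary constraint has no effect on the limiting relaxation time.

Throughout, logarithms are natural, products of vectors are taken entrywise, and constants may change from line to line. We write $x^j$ for $x$ with pixel $j$ flipped. For $\mathbf n=(n_1,\dots,n_q)$, the symbols $z_{\mathbf n},w_{\mathbf n},D_{\mathbf n}$ denote products and $\Sigma\mathbf n=n_1+\dots+n_q$.

Every moment of $z_n$ is bounded uniformly in $n$ and $N$. If the $2q$ residues $\pm n_i$ are distinct, the $z_{n_i}$ converge jointly, uniformly in $\mathbf n$, to independent copies of a standard complex Gaussian $Z$. For polynomials in $x$ of bounded degree, every $L^p$ norm with $p<\infty$ is at most a constant times the $L^2$ norm (hypercontractivity [11]).

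We need three facts about Poisson counts. The first is the Fock space identity and its Poincaré inequality [12]:
$$\operatorname{Var}(f|x)=\sum_{q\ge1}\frac1{q!}\sum_{\mathbf n}w_{\mathbf n}\bigl|\mathbb E[D_{\mathbf n}f|x]\bigr|^2\le\sum_nw_n\mathbb E\bigl[|D_nf|^2\big|x\bigr].\tag{1}$$

Second, as the exposure grows, a posterior mean $f=\mathbb E[h(x)|k]$ is a martingale that jumps by $D_nf$ at rate $\psi_n^*=\mathbb E[\psi_n|k]$. This gives the first identity below, and the second is from [13]:
$$\mu\frac{d}{d\mu}\operatorname{Var}f=\mathcal E_\mu(f),\qquad \frac{d}{d\mu}I(x;k)=\sum_n\mathbb E\bigl[\psi_n\log\psi_n-\psi_n^*\log\psi_n^*\bigr].\tag{2}$$

Third, keep each photon with probability $\eta$, obtaining counts $k'$ at dose $\eta\mu$. Let $Tf(k)=\mathbb E[f(k')|k]$ and $\theta=\eta/(1-\eta)$. Then $D_nT=\eta TD_n$. Expand $f(k')$ in orthonormal products of the retention variables. A set of $q$ photons at frequencies $\mathbf n$ has coefficient $\theta^{-q/2}D_{\mathbf n}Tf$, evaluated with those photons removed. Parseval's identity and the rule $\mathbb E[k_nh(k-e_n)|x]=w_n\mathbb E[h|x]$ give
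$$\sum_{q\ge0}\frac{\theta^{-q}}{q!}\sum_{\mathbf n}\mathbb E\,w_{\mathbf n}|D_{\mathbf n}Tf|^2=\mathbb E|f(k')|^2.\tag{3}$$

Jensen's inequality gives $\mathcal E_\mu(Tf)\le\eta\,\mathcal E_{\eta\mu}(f)$, and the Efron–Stein inequality gives $\mathbb E\operatorname{Var}(f(k')|k)\le(1-\eta)\mathcal E_{\eta\mu}(f)$. Hence $\tau_N(\eta\mu)\le\eta\tau_N(\mu)+1-\eta$, which is the monotonicity in (a). The lower bound in (a) comes from $f=k_n+k_{-n}$ with $2n\ne0$, since $\operatorname{Var}\psi_n=1-2/N$.

## 3. Absence of a glass phase

The variance of $f$ is the sum of the variance within basins, $\mathbb E\operatorname{Var}(f|x)\le\mathcal E_\mu(f)$, and the variance of $g(x)=\mathbb E[f|x]$. To bound $\tau_N-1$ it therefore suffices to bound $\mathbb Eg^2$ for real $f$ with
$$\mathbb Ef=0,\qquad \mathbb E\operatorname{Var}(f|x)\le1.\tag{4}$$
Averaging $f$ under $n\to-n$ preserves $g$ and (4), so we take $f$ symmetric.

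We connect neighbouring basins through complex intensities. The Poisson mean of $f$ is an entire function $G(w)$, with derivatives $\mathbb E[D_{\mathbf n}f|x]$ at $w=w(x)$. Taylor's formula, (1) and Cauchy–Schwarz give, for any vectors $b^j\in\mathbb C^N$,
$$\Bigl|\sum_jc_j\bigl[G(w+\sqrt w\,b^j)-G(w)\bigr]\Bigr|^2\le\operatorname{Var}(f|x)\sum_{i,j}\bar c_ic_j\bigl(e^{\bar b^i\cdot b^j}-1\bigr).\tag{5}$$
If neither $c_j(x)$ nor $G(w+\sqrt w\,b^j)$ depends on $x_j$, then
$$\mathbb E\Bigl[g\sum_jx_jc_j\Bigr]=-\mathbb E\sum_jx_jc_j\bigl[G(w+\sqrt w\,b^j)-G(w)\bigr].\tag{6}$$

Choose $b^j_n=-2\sqrt\mu\,x_j\bar u_nF_{nj}$. The new intensity is $\mu\,\overline{z_n(x)}\,z_n(x^j)$. Flipping $x_j$ exchanges its entries at $n$ and $-n$, which leaves $G$ unchanged. Moreover $\bar b^i\cdot b^j=4\mu\delta_{ij}$ for every $x$. Thus
$$\Bigl|\mathbb E\Bigl[g\sum_jx_jc_j\Bigr]\Bigr|^2\le(e^{4\mu}-1)\;\mathbb E\|c\|^2\;\mathbb E\operatorname{Var}(f|x).\tag{7}$$

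Write $g=\sum_Jg_Jx_J$ in square-free monomials, and let $g_{\le L}$ be its part of degree at most $L$. Since $g$ is even and centred, only $|J|\ge2$ occurs. The field
$$c_j=\sum_{J\ni j,\ |J|\le L}\frac{g_J}{|J|}\,x_{J\setminus j}\quad\text{satisfies}\quad\sum_jx_jc_j=g_{\le L},\qquad\mathbb E\|c\|^2\le\tfrac12\mathbb Eg_{\le L}^2.\tag{8}$$
With $L=N$, (7) gives $\mathbb Eg^2\le\frac12(e^{4\mu}-1)$. This completes the proof of (a).

Omitting the factor $1/|J|$ gives $\sum|J|g_J^2\le e^{4\mu}$, and hence
$$\mathbb Eg^2\le\mathbb Eg_{\le L}^2+e^{4\mu}/L.\tag{9}$$
So $g$ is close to a polynomial of bounded degree, and cannot concentrate on rare contrasts.

## 4. Relaxation at low photon number

Expanding the right side of (6), with the same $b^j$, gives $\sum_{q\ge1}X_q$, where
$$X_q=-\frac{(-2\mu)^q}{q!\,N^{(q-1)/2}}\sum_{\mathbf n}\mathbb E\bigl[c^{(q)}_{\Sigma\mathbf n}\,\bar z_{\mathbf n}\,D_{\mathbf n}f\bigr],\qquad c^{(q)}=F(x^{q+1}c).\tag{10}$$
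The first term alone would give $1+2\mu$. The others contain products of phases, and matter only if the counts predict those products. We show that at low dose they do not.

### 4.1. Overlaps

Reveal each pixel independently with probability $\epsilon_N\to0$, a device taken from [14]. Let $\langle\cdot\rangle$ be the conditional mean given $k$ and the revealed pixels, and put $m=\langle x\rangle$. Define $a(\mu)$ as the supremum, over all such sequences $\epsilon_N$, of $\limsup_N\mathbb E\|m\|^2/N$. It is nondecreasing in $\mu$.

Equations (5)–(7) still hold when $f$ depends on the revealed pixels, provided that in (6) and (7) $c_j=0$ for revealed $j$. Taking $f=m_j$ and $c=e_j$ for unrevealed $j$ shows
$$a(\mu)\le e^{4\mu}-1.\tag{11}$$

Let $x'$ be a replica, that is, an independent draw from the posterior. Put
$$\alpha_t=\frac1N\sum_jx_jx'_{j-t}=\frac1N\sum_n\omega^{tn}\bar z_nz'_n,\qquad\alpha^0_t=\frac1N\sum_jm_jm_{j-t}.$$
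By Parseval, $\|\alpha\|_2$ and $\|\alpha^0\|_2$ have bounded moments of every order.

**Lemma 1.** *For fixed $\mu$, any sequence $\epsilon_N\to0$ can be increased, still tending to zero, so that in probability $\|\alpha-\alpha^0\|_\infty\to0$ and $\|\alpha^0\|_\infty\le a(\mu)+o(1)$.*

*Proof.* We start with a general inequality. Suppose extra data lower the mean square error of a vector $U$ by $\Delta$ and determine a vector $U^*$. Let $v$ range over a list determined by the original data and $x'$. Then
$$\mathbb E\max_v|v\cdot(U-\langle U\rangle)|\le2\,\mathbb E\max_v|v\cdot(U-U^*)|+\bigl(\Delta\,\mathbb E\max_v\|v\|^2\bigr)^{1/2}.\tag{12}$$
To see this, pass from $U$ to $U^*$, then to the new posterior mean, then to the old one. The second step costs no more than the first by conditional Jensen, and the third has mean square length $\Delta$.

Put $h=(\log N)^{-2}$. By the pigeonhole principle, we can increase $\epsilon_N$ by at most $1/\log N$ so that revealing a further independent set $S'$ of density $h$ has $\Delta=o(N)$ for $U=x$. Take $U^*=x1_{S'}/h$. Hoeffding's inequality and (12) give
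$$\mathbb E\max_v|v\cdot(x-m)|=o(N)\tag{13}$$
for lists of at most $\exp(N^{0.9})$ vectors in $[-1,1]^N$. Applied to the shifts of $x'$, and with the replicas exchanged to the shifts of $m$, this proves the first assertion.

For the second, note that $\|\alpha^0\|_\infty=\|m\|^2/N$. Suppose that along a subsequence $\|m\|^2\ge bN$ with probability bounded below. By (13) with $v=m$, the event $\|x-m\|^2\le(1-b+o(1))N$ then has probability bounded below.

Marton's inequality [15] couples a product measure on $N$ coordinates to any measure of relative entropy $H$ with at most $\sqrt{NH/2}$ expected disagreements. We use it to couple the experiment to a copy conditioned on this event, first for the pixels and the revealed set, then for the counts given these. Changing $O(\sqrt N)$ pixels changes $w$ by $O(N^{3/4})$ in $\ell^1$, so the two experiments differ in $O(N^{3/4})$ coordinates on average.

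List the posterior means for all data that differ from the actual data in at most $N^{4/5}$ coordinates and have counts at most $N$. With high probability, some $v$ in this list has $\|x-v\|^2\le(1-b+o(1))N$. But (13) gives $\|x-v\|^2\ge\|x-m\|^2-o(N)$. Taking expectations yields $b\le a(\mu)$. ∎

### 4.2. The higher terms

Let $f$ be a function of the thinned counts $k'$. The terms (10) for $f$ at dose $\eta\mu$ equal those for $Tf$ at dose $\mu$. Conditioning on the data at dose $\mu$ and using (3), we obtain
$$\Bigl|\sum_{q\ge2}X_q\Bigr|^2\le\mathbb E|f|^2\sum_{q\ge2}\frac{(4\mu\theta)^q}{q!}R_q,\qquad R_q=N^{1-q}\sum_{\mathbf n}\mathbb E\frac{|\langle c^{(q)}_{\Sigma\mathbf n}\bar z_{\mathbf n}\rangle|^2}{\langle|z_{\mathbf n}|^2\rangle}.\tag{14}$$
Each ratio is at most $\langle|c^{(q)}_{\Sigma\mathbf n}|^2\rangle$. Hence $R_q\le\mathbb E\|c\|^2$, and limits may be taken term by term. Without its denominators, $R_q$ becomes
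$$S_q=\sum_l\mathbb E\Bigl[c^{(q)}_l(x)\,\overline{c^{(q)}_l(x')}\,\sum_t\omega^{-tl}\alpha_t^q\Bigr].\tag{15}$$

Suppose that $c$ is a polynomial field of bounded degree, that $\mathbb E\|c\|^2=O(1)$, and that $\max_l\mathbb E|c^{(2)}_l|^2=O(1/N)$. Then for fixed $0<\varepsilon\le1$,
$$R_q\le S_q/\varepsilon+C^q\varepsilon^{14/15}+o(1).\tag{16}$$
Indeed, tuples with a coincidence among the $\pm n_i$ contribute $o(1)$. They form a vanishing fraction of all tuples, and for $q\ge3$ of those with any given sum. For the other tuples, conditional Markov and the Gaussian limit give
$$\mathbb P\bigl(\langle|z_{\mathbf n}|^2\rangle<\varepsilon\bigr)\le2\,\mathbb P\bigl(|z_{\mathbf n}|^2<2\varepsilon\bigr)\le C^q\varepsilon^{29/30}+o(1),$$
because $\mathbb E|Z|^{-29/15}<\infty$. Hölder's inequality with exponents $30$ and $30/29$, together with hypercontractivity, bounds the contribution of this event.

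### 4.3. Vanishing of the overlap

For $2n\ne0$, consider a field associated with rotating the phase of $z_n$:
$$c_j=(\bar z_nF_{nj}-z_n\bar F_{nj})(z_n-x_jF_{nj}).$$
Neither factor depends on $x_j$, and $\sum_jx_jc_j=z_n$. Let $f$ be the posterior mean of $\bar z_n$ given $k'$ and the revealed pixels. It is symmetric, and $\mathbb E[fz_n]=\mathbb E|f|^2$.

Whenever each $c_j$ has degree at most $L$ and is independent of $x_j$, a monomial occurs in at most $L+1$ of the products $x_jc_j$. Therefore
$$\mathbb E\Bigl|\sum_jx_jc_j\Bigr|^2\le(L+1)\,\mathbb E\|c\|^2.\tag{17}$$
Apply (6) with $c_j$ set to zero at revealed pixels. By (17), the left side is $\mathbb E|f|^2+o(1)$. By (5), the right side changes by $o(1)$ if the field is replaced by $\psi_nF_{nj}-z_n^2\bar F_{nj}$. For this field,
$$c^{(q)}_l=\begin{cases}\psi_n1_{l=-n}-z_n^21_{l=n},&q\text{ odd},\\ N^{-1/2}(\psi_nz_{l+n}-z_n^2z_{l-n}),&q\text{ even}.\end{cases}$$
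The first term vanishes by symmetry: $X_1=2\mu\,\mathbb E[\psi_nz_n(D_{-n}-D_n)Tf]=0$.

Since $S_q$ is a squared seminorm, we may treat the two summands of $c^{(q)}$ separately. Let $A_n$ stand for $\psi_n$ or $z_n^2$, and let $p\ge3$ be the odd member of $\{q,q+1\}$. The average of (15) over $n$ is then
$$\mathbb E\sum_t\gamma_t\alpha_t^p,\qquad\gamma_t=\frac1N\sum_n\omega^{\pm tn}A_n\bar A'_n .$$
Write $a=a(\mu)$. The norm $\|\gamma\|_2$ has bounded moments. Lemma 1 gives $\|\alpha\|_{2p}^p\le a^{p-1}\|\alpha^0\|_2+o(1)$ in probability, and the left side is at most $\|\alpha\|_2$. Cauchy–Schwarz between the second and sixth moments of $\langle z_n\rangle$ gives $\mathbb E\|\alpha^0\|_2^2\le C\sqrt a+o(1)$. So the average of $S_q$ is at most
$$Ca^{p-3/4}+o(1)\le Ca^{3p/4}+o(1).$$

Take $\varepsilon=a^{3p/8}$ in (16), or let $\varepsilon\to0$ if $a=0$. Averaging (14) over $n$ gives
$$a(\eta\mu)\le\sum_{q\ge2}\frac{(C\mu\theta)^q}{q!}\,a^{7p/20}.$$
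For $\mu\le1$ each term is at most $y^p/q!$, where $y=Ca^{7/20}/(1-\eta)$ and $C\ge1$. The sum is at most $y^3$ if $y\le1$, and $a(\eta\mu)\le y^3$ is trivial otherwise. Thus
$$a(\eta\mu)\le C(1-\eta)^{-3}a(\mu)^{21/20}.$$

The exponent exceeds one, so De Giorgi's iteration applies. The numbers $a_i=a((1+2^{-i})\mu_*)$ satisfy $a_{i+1}\le C8^ia_i^{21/20}$. By (11), we can choose $0<\mu_*\le1/2$ with $Ca_0^{1/20}\le8^{-20}$. Induction gives $a_i\le8^{-20i}a_0$, and therefore $a(\mu_*)=0$.

### 4.4. The relaxation time

Let $f$ satisfy (4) at a dose $\nu<\mu_*$, regarded as a thinning of dose $\mu_*$. Use the field (8) with $L$ fixed. Applying (17) to $F_{lj}c_j$ verifies the last hypothesis of (16). By (15), hypercontractivity and Parseval,
$$S_2\le C_L\bigl(\mathbb E\|\alpha\|_4^4\bigr)^{1/2},\qquad S_q\le C_L\bigl(\mathbb E\|\alpha\|_3^6\bigr)^{1/2}\quad(q\ge3).$$
Lemma 1 gives $\|\alpha\|_\infty\to0$, so these bounds tend to zero. By (16) and (14), $\sum_{q\ge2}X_q\to0$ uniformly in $f$.

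By (1) and (8), $|X_1|^2\le4\nu\,\mathbb E\|c\|^2\le2\nu\,\mathbb Eg_{\le L}^2$. Hence $\mathbb Eg_{\le L}^2\le2\nu+o(1)$. Letting $L\to\infty$ in (9) and using the lower bound in (a) proves $\tau_N(\nu)\to1+2\nu$.

## 5. Existence of the transition

Let $\mu_d$ be the supremum of the doses at which $\tau_N(\mu)\to1+2\mu$. We have shown $\mu_d>0$. By (a), convergence holds at all smaller doses, and the upper limit exceeds $1+2\mu$ at all larger ones.

Suppose now that $\tau_N(\mu)\to1+2\mu$ along a subsequence. By (a), the same holds uniformly at doses $\nu\le\mu$. For $2n\ne0$ put
$$f=k_n+k_{-n},\qquad\phi=\psi_n^*-\frac{1+f}{1+2\nu}.$$
The quadratic form $Q=\tau_N(\nu)\mathcal E_\nu-\operatorname{Var}$ is nonnegative, and $Q(f)\to0$. Since $\mathbb E\phi=0$ and $\mathcal E_\nu(f,\phi)=\mathbb E[(f-2\nu\psi_n^*)\phi]$,
$$Q(f,\phi)=-2\nu(1+2\nu)\,\mathbb E\phi^2+o(1).$$
By (2), $\int_0^\mu\mathcal E_\nu(\phi)\,d\nu$ is bounded. Cauchy–Schwarz for $Q$ now gives $\int_0^\mu\nu\,\mathbb E\phi^2\,d\nu\to0$, uniformly in $n$.

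For Gaussian contrast, the posterior mean of $\psi_n$ is exactly $(1+f)/(1+2\nu)$. The central limit theorem, the bounded moments and (2) therefore give $I(x;k)/N\to I_G(\mu)$, the Gaussian mutual information of [1]. This function is strictly increasing and reaches one bit at $\mu_c$. Since $I(x;k)$ is at most $N$ bits, $\mu\le\mu_c$. This proves (b).

## 6. Rate of basin hopping

We first record a concentration estimate. Suppose the functions $\Psi_n$ have derivatives of order $i\le3$ bounded by $C\rho^{-i}$, with $\rho\le1$, and that the weights $A_n$ vanish when $2n=0$. Then
$$\mathbb P\Bigl(\Bigl|\sum_nA_n\bigl(\Psi_n(z_n)-\mathbb E\Psi_n(Z)\bigr)\Bigr|>t+\frac{C\|A\|_1}{\rho^3\sqrt N}\Bigr)\le4\exp\Bigl(-\frac{c\rho^4t^2}{\|A\|_2^2}\Bigr).\tag{18}$$
Lindeberg replacement bounds the mean. A flip changes the sum by its first-order term plus $O(\rho^{-2}\|A\|_1/N)$. Since $F$ is unitary, the squares of these changes sum to at most $C\rho^{-4}\|A\|_2^2$, and the logarithmic Sobolev inequality on the cube [11] gives the tail.

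Smooth approximation and a union bound show that, for bounded $\Psi$ continuous away from zero,
$$\max_l\Bigl|\frac1N\sum_n\omega^{ln}\bigl(\Psi(z_n)-\mathbb E\Psi(Z)\bigr)\Bigr|\to0\quad\text{in probability}.\tag{19}$$

To reduce the exponent $4\mu$, we use a superposition of complex intensities that concentrates near the boundary between two basins. Let $\chi$ be a radial, $C\mu$-Lipschitz cutoff rising from $0$ on $|z|\le1/\mu$ to $1$ on $|z|\ge2/\mu$. With $z^0_n=z_n-x_jF_{nj}$ and $s$ real, the intensity
$$\mu\operatorname{Re}\bigl(\overline{z_n(x)}z_n(x^j)\bigr)+is\mu\,\chi(z^0_n)\operatorname{Re}(\bar z^0_nF_{nj})$$
does not depend on $x_j$. For large $N$ it equals $w+\sqrt w\,b^{j,s}$, where
$$b_n^{j,s}=\sqrt\mu\,\bigl(-2x_j+is\chi(z_n)\bigr)\operatorname{Re}(\bar u_nF_{nj})+O\bigl(|s|\mu^{3/2}/N\bigr).$$

For every $x$, the matrix $M_{ij}=\bar b^{i,s}\cdot b^{j,s'}$ has norm at most $C\mu^3(1+|s|)(1+|s'|)$. By (19), uniformly in $i,j$ and in bounded $s,s'$,
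$$M_{ij}=\delta_{ij}\bigl(2\mu+2ix_j\beta_1(s-s')+\beta_2ss'\bigr)+o(1)$$
in probability, where $\beta_l=\frac\mu2\mathbb E\chi(Z)^l=\mu/2+O(1/\mu)$.

Let $s,s'$ be independent centred Gaussians of variance $\lambda/\beta_2$, with $\lambda=1-1/\mu$. The mean of the exponential of the limiting diagonal entry is
$$(1-\lambda^2)^{-1/2}\exp\Bigl(2\mu-\frac{4\beta_1^2}{\beta_2}\,\frac\lambda{1+\lambda}\Bigr)\le C\sqrt\mu\,e^\mu .$$
The integral converges absolutely, so the bound survives conditioning $s,s'$ on a large interval depending only on $\mu$.

Average (6) over this law of $s$. The matrix in (5) becomes $\Lambda_{ij}=\mathbb E_{s,s'}(e^{M_{ij}}-1)$. Entrywise powers of $M$ have norm at most the corresponding powers of $\|M\|$, so $\|\Lambda\|\le C_\mu$ for every $x$.

For typical $x$, the off-diagonal entries of $e^{M_{ij}}-1$ are $M_{ij}+O(|M_{ij}|^2)$. By the Schur test they contribute at most $2\|M\|+C\|M\|^2$ to the norm, and the average of this is polynomial in $\mu$. So $\|\Lambda\|\le C\sqrt\mu\,e^\mu$ with high probability.

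For the field (8), $\mathbb E\|c\|^4$ is bounded by hypercontractivity, and the exceptional $x$ contribute $o(1)$. Hence $\mathbb Eg_{\le L}^2\le C\sqrt\mu\,e^\mu+o(1)$. With (9), this proves the upper bound in (c).

## 7. Fidelity of intensity reconstruction

The lower bound in (c) requires us to exclude short cuts between distant basins. We will show that, for an absolute $C$,
$$\limsup_N\frac1N\,\mathbb E\bigl\|r-\mathbb E[r|k]\bigr\|^2\le Ce^{-\mu}.\tag{20}$$
This suffices. Apply (20) at dose $\mu-1$. By (2), there is a dose $\nu\in[\mu-1,\mu]$ at which $f_n=\mathbb E[r_n|k]$ satisfies $\sum_n\mathcal E_\nu(f_n)\le C\mu e^{-\mu}N$. Also $\sum_n\operatorname{Var}f_n\ge cN$ for large $\mu$, since $\operatorname{Var}|Z|>0$. Hence $\tau_N(\mu)\ge\tau_N(\nu)\ge ce^\mu/\mu$.

### 7.1. Distant competitors

**Lemma 2.** *For every $\epsilon>0$ there are a constant $K$ and sets $\mathcal G\subset\{\pm1\}^N$ of probability $1-o(1)$ with the following property. Uniformly in $x_0\in\{\pm1\}^N$ and $V\ge0$, the set $\{x\in\mathcal G:\|r(x)-r(x_0)\|^2\le V\}$ is covered by $e^{KV+o(N)}$ sets of Hamming diameter at most $\epsilon N$.*

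*Proof.* We use an auxiliary Gaussian experiment. Put $\varphi_n=\sqrt{1+\psi_n}$ and $U=(\varphi,x)$, and observe
$$y=\bigl(\sqrt{\lambda+\kappa}\,\varphi,\ \sqrt\kappa\,x\bigr)+\xi,$$
where $\xi$ is standard Gaussian. In this proof, brackets denote the posterior given $y$, and $\tilde\varphi=\varphi-\langle\varphi\rangle$, $\tilde z=z-\langle z\rangle$. We claim that for every fixed $0<\beta<1$ and large $N$ there are $1\le\lambda\le e^{2/\beta}$ and $\kappa\le1/\log N$ with
$$\mathbb E\|x-\langle x\rangle\|^2\le C\beta^{1/8}N,\qquad C\text{ absolute}.\tag{21}$$

*Choice of parameters.* At $\kappa=0$, the Gaussian information identity [13] gives $\int_0^\infty\mathbb E\|\tilde\varphi\|^2d\lambda\le2N\log2$. So some $\lambda$ in the stated range has $\mathbb E\|\tilde\varphi\|^2\le\beta N/\lambda$. This persists for $\kappa>0$.

The mean square error of $U$ is $O(N)$, and its $\kappa$-derivative is $-\mathbb E\|\operatorname{Cov}(U|y)\|_{\rm F}^2$, where F denotes the Frobenius norm (see [16]). Put $h=N^{-1/2}$. By averaging, choose $\kappa$ so that this derivative is $O(N\log N)$ and the decrease in error from $\kappa$ to $\kappa+h$ is $O(Nh\log N)$.

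The Jacobian $J$ of $\langle U\rangle$ with respect to $y$ is the covariance times a bounded diagonal matrix, so $\mathbb E\|J\|_{\rm F}^2\le N^{1+o(1)}$. Apply (12) with $U^*$ equal to $U$ plus fresh Gaussian noise of variance $1/h$. For $b=\tilde\varphi$ or $\tilde z$ this gives
$$\mathbb E\,\Theta\le N^{-1/4+o(1)},\qquad\Theta=\max_t\Bigl|\frac1N\sum_n\omega^{tn}b_n\bar b'_n\Bigr|.\tag{22}$$

*Integration by parts.* Let $\partial_j\Phi=\frac12x_j(\Phi(x,y)-\Phi(x^j,y))$ and $v_j=\partial_j\mathbb E[y|x]$. The map $(x,y)\mapsto(x^j,y-2x_jv_j)$ preserves the joint law. Hence
$$\mathbb E\,\partial_j\Phi=\mathbb E\,x_j\Phi-\int_0^1\mathbb E\,v_j\cdot\nabla_y\Phi(x,y-2sx_jv_j)\,ds .$$
A Gaussian change of measure and integration by parts turn this into
$$\mathbb E\,\partial_j\Phi=\mathbb E\,(x_j-v_j\cdot\xi)\Phi-\mathbb E\,K_j\,v_j\cdot\nabla_y\Phi,\qquad K_j=\int_0^1e^{-2sx_jv_j\cdot\xi-2s^2\|v_j\|^2}ds-1.\tag{23}$$
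Take $\Phi=\sum_n\bar F_{nj}\tilde\varphi_n\tilde z_n$ and sum over $j$.

With $A_n=\bar z_n/2\varphi_n$ we have $\partial_j\varphi_n=A_nF_{nj}+\bar A_n\bar F_{nj}+O(1/N)$. Since $\mathbb E\tilde\varphi_n=0$, the left side of (23) sums to $\sum_n\mathbb EA_n\tilde z_n+O(\sqrt N)$. Also $|2A_n-\bar z_n/\langle\varphi_n\rangle|\le|\tilde\varphi_n|$, so this equals
$$\frac12\sum_n\mathbb E\frac{|\tilde z_n|^2}{\langle\varphi_n\rangle}+O(\sqrt\beta\,N).\tag{24}$$

The variable $\sqrt{\lambda+\kappa}\,\tilde\varphi_n=\langle\xi_n\rangle-\xi_n$ has bounded moments. Cauchy–Schwarz therefore gives $\sum_n\mathbb E\tilde\varphi_n^2|\tilde z_n|^2\le C\sqrt\beta N/\lambda$. Since $\|v_j\|^2\le C\lambda$, the first term on the right of (23) sums to $O(\beta^{1/4}N)$.

*The remainder.* Let $\mathsf V$ have columns $v_j$. Because $J$ depends only on $y$, the last term of (23) sums to at most
$$\bigl(\mathbb E\|J\|_{\rm F}^2\bigr)^{1/2}\sum_{b=\tilde\varphi,\tilde z}\Bigl(\mathbb E\bigl\|\langle\mathsf V\operatorname{diag}(K)F^*\operatorname{diag}(b)\rangle\bigr\|_{\rm F}^2\Bigr)^{1/2}.$$
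Given $x$, each $K_j$ is a centred function of $v_j\cdot\xi$, and it and its derivative have bounded moments. Also $\|\mathsf V\|=O(1)$. The Gaussian inequality $\|f-\mathbb Ef\|_p\le C_p\|\nabla f\|_p$ [17] shows that every moment of $\hat K_n=(FK)_n$ is at most $N^{o(1)}$.

The $O(1/N)$ entries of $\mathsf V$ have bounded Frobenius norm and contribute $N^{o(1)}$ inside the second factor. Up to bounded scalars and fixed unitary factors on the left, each remaining part is $\operatorname{diag}(A)F$ or $F$. It yields a matrix $W_{ln}=N^{-1/2}A_l\hat K_{l-n}b_n$, with $A=1$ in the second case. Using a replica,
$$\mathbb E\|\langle W\rangle\|_{\rm F}^2=\frac1N\,\mathbb E\sum_{l,n}(A\bar A')_l(\hat K\bar{\hat K}')_{l-n}(b\bar b')_n\le\mathbb E\bigl[\Theta\,\|A\bar A'\|\,\|\hat K\bar{\hat K}'\|\bigr].$$
Here we used that convolution with $b\bar b'$ has norm $N\Theta$. By (22) and Hölder's inequality this is at most $N^{3/4+o(1)}$, so the remainder is $o(N)$.

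We conclude from (24) that $\sum_n\mathbb E|\tilde z_n|^2/\langle\varphi_n\rangle\le C\beta^{1/4}N$. One more application of Cauchy–Schwarz gives (21).

*Packing.* Put $R^2=4C\beta^{1/8}N$. For at least half of all $x$, the region $Y_x=\{y:\|\mathbb E[x|y]-x\|\le R\}$ has conditional probability at least $1/2$. Call this set of contrasts $\mathcal G_0$. If $x\in\mathcal G_0$ and $\|r(x)-r(x_0)\|^2\le V$, Cauchy–Schwarz for the Gaussian likelihood ratio gives
$$\mathbb P(y\in Y_x\mid x_0)\ge\tfrac14e^{-(\lambda+1)V-4\kappa N}.$$
Contrasts more than $2R$ apart have disjoint regions. A maximal packing thus gives a cover by $4e^{(\lambda+1)V+4\kappa N}$ balls of radius $2R$.

Finally, choose $\beta$ small and let $\mathcal G$ consist of the contrasts within $N^{2/3}$ flips of $\mathcal G_0$. It has probability $1-o(1)$ by concentration on the cube. Since $r$ is 1-Lipschitz, the enlargement replaces $V$ by at most $2V+o(N)$. ∎

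### 7.2. Nearby competitors

**Lemma 3.** *There are $\delta_0>0$ and fixed families $\mathcal F_s\subset\mathbb R^N$ with $\log|\mathcal F_s|\le\eta_ss$, where $\eta_s=C(s/N)^{1/16}$, such that with high probability the following holds for $x$. For every $x+2d\in\{\pm1\}^N$ with $1\le s=\|d\|^2\le\delta_0N$, some $v\in\mathcal F_s$ satisfies*
$$\frac s{16}\le\|d-v\|^2\le\tfrac12\|r(x+2d)-r(x)\|^2+\eta_ss .$$

*Proof.* Fix $d\in\{0,\pm1\}^N$ with $s=\delta N$ nonzero entries, and write $\hat d=Fd$. Let $E(d)$ be the sum of $|\hat d_n|^2$ over the frequencies with $|\hat d_n|\le\delta^{1/4}$. At each frequency with $r_n>0$,
$$\tfrac12\bigl(|z_n+2\hat d_n|-r_n\bigr)^2\ge2\bigl(\operatorname{Re}\bar u_n\hat d_n\bigr)^2-4|\hat d_n|^3/r_n .$$
Multiply by a smooth cutoff rising from $0$ at $r_n=\rho=\delta^{1/16}$ to $1$ at $2\rho$, and sum over the frequencies in $E(d)$. Those with $2n=0$ carry energy at most $2\delta s$ and are dropped.

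Apply (18) with $A_n=|\hat d_n|^2$, so that $\|A\|_2^2\le\delta^{1/2}s$. It gives
$$\tfrac12\|r(x+2d)-r(x)\|^2\ge E(d)-C\delta^{1/16}s$$
except with probability $4\exp(-c\delta^{-1/8}s)$. There are at most $(2e/\delta)^s$ vectors $d$. For small $\delta_0$, the inequality therefore holds for all $d$ and $s$ with high probability.

We approximate the remaining part of $d$ by Maurey's sampling method, as used for Fourier matrices in [18]. If $s\le N^{1/3}$ there is no remaining part, and we take $\mathcal F_s=\{0\}$.

Otherwise, sample $\ell=\lceil\delta^{1/4}s\rceil$ points $j$ independently from the support of $d$, and let $d^*=(s/\ell)\sum d_je_j$. The $2p$-th moment of each Fourier coefficient of $d^*-d$ is at most $C_p\delta^{3p/4}$. Let $\vartheta(\zeta)$ be $\zeta$ times a factor rising linearly from $0$ at $|\zeta|=\delta^{1/4}/2$ to $1$ at $|\zeta|=\delta^{1/4}$.

At most $16s\delta^{-1/2}$ frequencies have $|\hat d_n|>\delta^{1/4}/4$, and there we use the second moment. Any other frequency contributes only if its error exceeds $\delta^{1/4}/4$, and there we use the sixth moment. This gives
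$$\mathbb E\|\vartheta(Fd^*)-\vartheta(\hat d)\|^2\le C\delta^{1/4}s .$$
Let $\mathcal F_s$ consist of all possible vectors $F^*\vartheta(Fd^*)$. Its size is at most $\binom{2N+\ell}{\ell}\le e^{\eta_ss}$, and some member satisfies $\|d-v\|^2\le E(d)+C\delta^{1/8}s$. This proves the upper inequality.

For each $v\in\mathcal F_s$, fix a vector $d_v\in\{0,\pm1\}^N$ with $s$ nonzero entries and $\|d_v-v\|^2<s/16$, if one exists. An admissible $d$ equals $-x$ on its support. If $\|d-v\|^2<s/16$, then $x=-d_v$ on three quarters of the support of $d_v$, which has probability at most $e^{-s/8}$. Summing over $v$ and over $s>N^{1/3}$ proves the lower inequality. ∎

### 7.3. Counting and decoding

Decrease $\delta_0$ so that $\eta_s\le1/32$. Take $\mathcal G$ from Lemma 2 with $\epsilon=\delta_0$, and remove the contrasts that violate Lemma 3. We claim that for $1\le V\le2N$,
$$\log\#\{x\in\mathcal G:\|r(x)-r(x_0)\|^2\le V\}\le\tfrac12V\log(CN/V)+o(N).\tag{25}$$
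By enlarging $C$ we may assume $V\le N/100$. By Lemma 2 it suffices to count the points in one covering set.

Let $X,X'$ be independent and uniform on those points. Put $d=(X'-X)/2$, and take $v$ from Lemma 3, with $v=0$ if $d=0$. Always $\|d\|^2\le64V$, while $\mathbb E\|r(X)-r(X')\|^2\le2V$. Hence
$$\mathbb E\|d-v\|^2\le V+CV(V/N)^{1/16},\qquad H(v)\le CV+\log(N+1),$$
where $H$ is entropy.

Put $\nu=\log(N/V)$. By Poisson summation, $\sum_{j\in\mathbb Z}e^{-\nu(j-t)^2}$ is largest at $t=0$, where it is at most $1+3V/N$. The Gibbs inequality therefore gives
$$H(d)\le H(v)+\nu\,\mathbb E\|d-v\|^2+3V\le\nu V+CV+o(N).$$
Let $p_j\le1/2$ be the probability of the rarer value of $X_j$. Given $d_j=0$, that value has probability at most $2p_j^2$, and otherwise $d_j$ determines $X_j$. Thus
$$H(X|d)\le C\sum_jp_j\le C\,\mathbb E\|d\|^2\le CV.$$
Since $2H(X)=H(d)+H(X|d)$, this proves (25).

Now decode by maximum likelihood within $\mathcal G$, which contains the true $x$ with high probability. A fixed competitor $x'$ has likelihood at least that of $x$ with probability at most
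$$\sum_k\sqrt{p(k|x)p(k|x')}=\exp\bigl(-\tfrac\mu2\|r(x)-r(x')\|^2\bigr).$$
Group the competitors into unit shells of $V=\|r(x)-r(x')\|^2$. By (25), the total probability from $V\ge eCe^{-\mu}N$ tends to zero. The squared error never exceeds $2N$, so (20) follows. This completes the proof of (c).

## 8. Summary and conclusions

For uniform binary contrast and single-photon dynamics, the two signs of a glass transition separate. Ergodicity is never broken at a fixed dose. In equilibrium, the Edwards–Anderson parameter of [1], computed from time averages of length $t$, has mean at most $2(2+1/\mu)\tau_N/t$. It therefore vanishes on a time scale independent of the size of the crystal. At large dose the relaxation time has the exponential growth expected in [1], with the same exponent as the inverse of their bit error rate.

The transition is nevertheless sharp. Every limiting relaxation time is exactly linear on an interval and eventually exponential, so it cannot be analytic. By section 5, every limiting mutual information per pixel is also non-analytic, because it is bounded and agrees on an interval with the unbounded analytic function $I_G$. A nonzero error rate thus rules out perfect reconstruction without ruling out a phase transition.

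We have not located $\mu_d$ within $(0,\mu_c]$, nor shown that $\tau_N$ converges above it. The bounds in (c) differ by a factor of order $\mu^{3/2}$. Our upper bounds use only the variance within basins, so by the Efron–Stein inequality they also hold for heat-bath updates of each count at unit rate. We make no claim about the spectral gap of the particular Metropolis rule simulated in [1].
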